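# Learning coefficients and negative mixing weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $H$ Poisson distributions in dimension $N\ge2$, with $r$ true components, has learning coefficient $(H-1+rN)/2$. This value is the log canonical threshold of a Vandermonde matrix type singularity, and its derivation uses the nonnegativity of the mixing weights. We ask how many weights must be made negative before the value changes. The answer $m_N$ is given by a lattice point problem: $m_2=1$, $m_3=3$, $m_4=8$, and $m_N=(3\sqrt3/2)^{N+o(N)}$. With fewer negative weights, the value is unchanged for all $H$ and $r$. For any number $m$ of negative weights, the exact slope of the learning coefficient in $H$ is $\min\{1/2,c/4\}$, where $c$ is the least log canonical threshold of an ideal of colength at most $m+1$. We also give an asymptotic formula that is uniform in $m$.

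**Keywords.** learning coefficient, Vandermonde matrix type singularity, signed mixture, log canonical threshold, monomial ideal

## Introduction

Mixture models with redundant components are singular, so their Bayesian behavior is not described by the number of parameters. We first recall the quantity that replaces this number.

Let $x_1,\dots,x_n$ be independent samples from $q(x)$. Let $p(x|w)$ be a model that contains $q$, with a smooth positive prior $\psi$ on a compact parameter set $W$. The Kullback function and the free energy are

$$K(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)},\qquad F_n=-\log\int_W\prod_{i=1}^n p(x_i|w)\psi(w)\,dw .$$

If $L_0$ is the entropy of $q$, Watanabe's theory [1] gives

$$E[F_n]=nL_0+\lambda\log n-(\theta-1)\log\log n+O(1).$$

The learning coefficient $\lambda$ also gives the leading term $\lambda/n$ of the expected Bayes generalization error, and it enters the singular Bayesian information criterion (sBIC) [2].

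For Poisson mixtures with $N\ge2$, Aoyagi [3] for $r=1$, and Sato and Watanabe [4] for all $r$, obtained

$$\lambda=\frac{H-1+rN}{2}.\tag{1}$$

Nonnegative weights cannot cancel in a second moment, and this is what simplifies the singularity in [3, Theorem 11]. Mixtures with some negative weights are also used in learning [5,6], and for them this reasoning fails.

In this paper, we determine how many negative weights formula (1) tolerates, and how the learning coefficient grows beyond that number.

Vandermonde matrix type singularities with unrestricted signs have been studied in connection with neural networks. Exact values for $N=1$, and bounds and special cases in higher dimensions, are given in [7,8,9,10]. Recent upper bounds are in [11]. Our upper bound is an anisotropic form of the scaling used in those works, and the new issue is whether the required cancellation is possible with prescribed signs. Our lower bounds use the monomial degeneration of de Fernex, Ein and Mustață [12]. We know of no earlier result for $N\ge2$ with a prescribed positive number of negative weights.

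## 1. Main results

Let $N\ge2$ and $\mathbf N_{+0}=\{0,1,2,\dots\}$. For a vector with nonnegative entries, $|\cdot|$ is the sum of its entries. Euclidean norms are written $\|\cdot\|$. Constants in $\lesssim$ and $\asymp$ may depend on the model and on fixed exponents, but not on variable weights, variable positions or the small parameters $\varepsilon,\eta$.

**Definition 1** *Let $f\ge0$ be analytic on a compact polytope $W$, with a zero in $W$ and not identically zero. The largest pole of $\int_W f^z\psi\,dw$ is denoted by $-\lambda_W(f)$, and its order by $\theta$.*

By [1, Chapter 7],

$$\mathrm{vol}\{w\in W: f(w)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda_W(f)}(\log1/\varepsilon)^{\theta-1}\qquad(\varepsilon\to0).$$

**Definition 2 (Signed Vandermonde matrix type singularity)** *Let $r\ge1$, $0\le m\le H-r$ and $R>H$, and let $\Omega\subset\mathbf R^N$ be a compact box. Fix distinct interior points $b^*_{H+1},\dots,b^*_{H+r}$ of $\Omega$ and numbers $a^*_{H+1},\dots,a^*_{H+r}<0$ with sum $-1$. Let $W$ consist of all $w=(a_i,b_i)_{1\le i\le H}$ such that*

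$$b_i\in\Omega,\qquad \sum_{i=1}^H a_i=1,\qquad a_i\in[0,R]\ \ (i\le H-m),\qquad a_i\in[-R,0]\ \ (i>H-m).$$

*Put $D=H+r$. For a signed measure $\mu$, write $\mu(f)=\int f(\xi)\,d\mu(\xi)$, $\|\mu\|_d^2=\sum_{|I|\le d}\mu(\xi^I)^2$ and $\|\mu\|=\|\mu\|_{2D}$. Define*

$$\mu_w=\sum_{i=1}^H a_i\delta_{b_i}+\sum_{i=H+1}^{H+r}a_i^*\delta_{b_i^*},\qquad \lambda(H,m)=\lambda_W(\|\mu_w\|^2).$$

The moments of $\mu_w$ are the entries of $A_{1,H,r}B^{(1)}_{H,N,r}$ in [3], which treats $m=0$. The next lemma shows that the cutoff $2D$ is immaterial.

**Lemma 3** *Let $f$ be smooth. If $\mu$ has at most $D$ atoms, all in a fixed compact box, then $|\mu(f)|\lesssim\|\mu\|_{D-1}$.*

*Proof.* If $b_1$ is the first atom, write

$$f(\xi)=f(b_1)+\sum_j(\xi_j-b_{1j})f_j(\xi),\qquad f_j(\xi)=\int_0^1\partial_jf(b_1+t(\xi-b_1))\,dt .$$

The derivatives of $f_j$ are bounded uniformly in $b_1$. Repeat this for each $f_j$ with the second atom, and so on. We obtain a polynomial of degree less than $D$, with bounded coefficients, that agrees with $f$ at all atoms. ∎

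A signed combination of Poisson distributions can be negative far in the tail, so we pool large counts. Let $\Omega\subset(0,\infty)^N$, and fix an integer $\bar x\ge D$. Let $P(x|b)$ be the law of $(\min\{X_j,\bar x\})_{j\le N}$, where the $X_j$ are independent Poisson variables with mean vector $b$.

**Theorem 4** *Let $q(x)=-\sum_{i>H}a_i^*P(x|b_i^*)$ and $p(x|w)=\sum_{i\le H}a_iP(x|b_i)$. On the parameter set $\{w\in W:p(x|w)\ge q(x)/2\text{ for all }x\}$, the learning coefficient of this model is $\lambda(H,m)$.*

*Proof.* The parameter set is a neighborhood in $W$ of the zeros of $\|\mu_w\|$. The sample space is finite and the probabilities are bounded below, so $K(w)\asymp\sum_x\mu_w(P(x|\cdot))^2$. Lemma 3 gives $K(w)\lesssim\|\mu_w\|^2$. The terms with $|x|<D$ are constant multiples of the squared moments of $e^{-|\xi|}\mu_w$. Lemma 3 for this measure and $f=e^{|\xi|}\xi^I$ gives the reverse inequality. ∎

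**Definition 5** *For $u\in(0,\infty)^N$ and an integer $k\ge1$, set*

$$S(u)=\{I\in\mathbf N_{+0}^N:u\cdot I<1\},\qquad c_N(k)=\min\{|u|:\#S(u)\le k\},\qquad s_N(k)=\min\Big\{1,\frac{c_N(k)}2\Big\}.$$

*Set also $c_N(0)=\infty$ and*

$$m_N=\min\{\#S(u):|u|<2\}-1,\qquad \ell=1+\min\{m,\;H-r-m\}.$$

The minimum defining $c_N(k)$ exists, since the constraint is closed and we may assume $1/k\le u_j\le1$. We have $c_N(1)=N$, and $c_N(k)\ge2$ exactly when $k\le m_N$. The number $\ell-1$ counts the redundant components of the less frequent sign.

The unit cubes based at the points of $S(u)$ cover a simplex of volume $1/(N!\prod_j u_j)\ge(N/|u|)^N/N!$. Hence, as in [12],

$$c_N(k)\ge N(N!\,k)^{-1/N}.\tag{2}$$

Taking all $u_j$ equal shows that the two sides of (2) are asymptotically equal as $k\to\infty$.

The number $c_N(k)$ is the least complex log canonical threshold of an ideal of colength at most $k$ in the local ring of $\mathbf C^N$ at a point. Indeed, such an ideal degenerates to a monomial ideal $\mathcal J$ of the same colength whose threshold is no larger [12, proof of Theorem 1.1]. By Howald's formula [13], the threshold of $\mathcal J$ is the least $|u|$ such that $u\cdot I\ge1$ for all $\xi^I\in\mathcal J$, and such a $u$ has $\#S(u)\le k$. Conversely, the monomials with exponents outside $S(u)$ span an ideal of colength $\#S(u)$ and threshold at most $|u|$.

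**Theorem 6** *There is a constant $C$, depending only on $N$, $r$ and $\ell$, such that*

$$(H-r-\ell+1)\,s_N(\ell)\le2\lambda(H,m)+1\le H\,s_N(\ell)+C .$$

*In particular, for fixed $N$, $r$ and $m$,*

$$\lambda(H,m)=\min\Big\{\frac12,\frac{c_N(m+1)}4\Big\}H+O(1).$$

**Example 7** *For $N=2$, the first values are as follows.*

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $u$ attaining $c_2(m+1)$ | $(1,1)$ | $(\frac12,1)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac13,\frac12)$ | $(\frac13,\frac13)$ |
| $\lim_{H\to\infty}\lambda(H,m)/H$ | $\frac12$ | $\frac38$ | $\frac14$ | $\frac14$ | $\frac5{24}$ | $\frac16$ |

*Thus one negative weight lowers the cost per redundant component from $1/2$ to $3/8$. This slope is attained by placing the components in a box with sides $\varepsilon^{1/4}$ and $\varepsilon^{1/2}$.*

When the slope is $1/2$, we obtain the exact value.

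**Theorem 8**

*(1) If $\min\{m,H-r-m\}<m_N$, then*

$$\lambda(H,m)=\frac{H-1+rN}{2}.$$

*(2) For fixed $r$ and $m\ge m_N$, this equality fails for all large $H$, by an amount that grows linearly in $H$.*

*(3) We have $m_2=1$, $m_3=3$, $m_4=8$, and*

$$\frac1N\binom{N+\lfloor N/2\rfloor}{N}\le m_N+1\le\binom{N+\lfloor N/2\rfloor}{N}.$$

For instance, in dimension $10$, formula (1) remains exact with up to $299$ negative weights, whatever the number of components. Stirling's formula gives $m_N=(3\sqrt3/2)^{N+o(N)}$.

Finally, we allow $m$ to grow with $H$.

**Theorem 9** *Fix $N$ and $r$. As $H\to\infty$, uniformly in $0\le m\le H-r$,*

$$\lambda(H,m)=\frac{1+o(1)}2\ \min_{s\ge s_N(\ell)}\Big\{Hs+\frac{N^N}{(N+1)!\,s^N}\Big\}.$$

With unrestricted signs, the learning coefficient is $\lambda_{\rm free}=\min_m\lambda(H,m)$. Theorem 9 gives

$$\lambda_{\rm free}\sim\frac{((N+1)!\,H)^{N/(N+1)}}{2\,N!}.$$

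It also shows that $\lambda(H,m)\sim\lambda_{\rm free}$ exactly when $\ell\ge(2^{1-N}-o(1))\lambda_{\rm free}$. A vanishing fraction of negative weights therefore produces the full effect of unrestricted signs.

## 2. Conclusion

We have studied Vandermonde matrix type singularities between the nonnegative case and the case of unrestricted signs. The effect of the signs is governed by the least log canonical threshold of an ideal of given colength. Below $m_N$ negative weights, the coefficients of $\log n$ used in sBIC are those of an ordinary mixture. From $m_N$ on, the slope in $H$ drops, and Theorems 6 and 9 give the leading term for every sign pattern.

We have not determined the bounded term in Theorem 6 when $\ell>m_N$, or the order $\theta$.

## A. Proof of Theorem 6

### Preliminaries

Let $\hat W$ be defined as $W$, but without the condition $\sum a_i=1$. Let $V_R(\varepsilon)$ and $\hat V_R(\varepsilon)$ be the volumes of $\{\|\mu_w\|\le\varepsilon\}$ in $W$ and in $\hat W$. Under the map $(t,a,b)\mapsto(ta,b)$ with $(a,b)\in W$, the zeroth moment becomes $t-1$, and the other moments change by $O(|t-1|)$. Therefore

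$$\varepsilon V_R(\varepsilon)\lesssim\hat V_{2R}(C\varepsilon),\qquad \hat V_{R'}(\varepsilon)\lesssim\varepsilon V_R(C\varepsilon)\quad(H<R'<R).$$

All estimates below hold for every $R>H$, so we drop $R$ from the notation. An estimate $\hat V\lesssim\varepsilon^x$ gives $2\lambda+1\ge x$, and $\hat V\gtrsim\varepsilon^x$ gives $2\lambda+1\le x$.

Let $r$ positive atoms cancel the true atoms to within $\varepsilon$ in weight and position, and let all other weights have size at most $\varepsilon$. This gives

$$2\lambda+1\le r(N+1)+(H-r)=H+rN.\tag{3}$$

Let $\mathcal P$ be the space of real polynomials of degree at most $D$, with the Euclidean norm on coefficients, and put $v(\xi)=(\xi^I)_{|I|\le D}$. For a finite set $Z\subset\mathbf R^N$, define

$$\rho_Z(\xi)=\mathrm{dist}\big(v(\xi),\mathrm{span}\,v(Z)\big)=\max\{|g(\xi)|:g\in\mathcal P,\ \|g\|\le1,\ g|_Z=0\}.$$

We need three facts about the complex log canonical threshold of an ideal at a point.

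(a) It does not increase under restriction to a smooth subvariety on which the ideal is nonzero [14, Property 1.17].

(b) It is additive for sums of ideals in disjoint sets of variables [14, Property 1.19].

(c) If the generators $f_j$ are real polynomials and $s$ is below the threshold, then $(\sum f_j^2)^{-s/2}$ is locally integrable over the real points. Indeed, on a log resolution defined over $\mathbf R$, the integrand times the Jacobian is locally comparable to a monomial with all exponents greater than $-1$ (compare [15, Corollary 2]).

The next lemma is uniform in $Z$, even when points of $Z$ collide. A similar passage from complex thresholds to uniform real bounds appears in [16, Lemma 4.4].

**Lemma 10** *Let $B$ be a compact box, $0\le k\le D$ and $0<s<c_N(k)$. Then*

$$\sup_{\#Z\le k}\int_B\rho_Z(\xi)^{-s}\,d\xi<\infty.$$

*Proof.* Since $\rho_\emptyset\ge1$, assume $k\ge1$. Let $G$ be the Grassmannian of subspaces $X\subset\mathcal P$ of codimension $k$. Put $\rho_X(\xi)=\max\{|g(\xi)|:g\in X,\|g\|\le1\}$. Each $\rho_Z$ is at least some $\rho_X$, so it suffices to treat the $\rho_X$.

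Suppose $X$ vanishes at a point with local ring $\mathcal O$ and maximal ideal $\mathfrak m$, and let $\mathcal J=X\mathcal O$. Then $\mathcal O/(\mathcal J+\mathfrak m^{D+1})$ is a quotient of $(\mathcal P/X)\otimes\mathbf C$, so its dimension is at most $k\le D$. Hence $\mathcal J+\mathfrak m^j=\mathcal J+\mathfrak m^{j+1}$ for some $j\le D$, and Nakayama's lemma gives $\mathfrak m^j\subset\mathcal J$. Thus $\mathcal J$ has colength at most $k$, and threshold at least $c_N(k)$.

Fix $s<s'<c_N(k)$ and an integer $t\ge1$. On an affine chart of $G$, choose a basis $g_{X,j}$ of $X$ that depends polynomially on $X$. Consider the ideal generated by all $g_{X,j}(\xi^{(i)})$, $1\le i\le t$, in the variables $(X,\xi^{(1)},\dots,\xi^{(t)})$. Restricting to fixed $X$ and using (a) and (b), we see that its threshold at every real zero is at least $t\,c_N(k)$.

Put $E_X(\eta)=\{\xi\in B:\rho_X(\xi)\le\eta\}$ for $0<\eta\le1$. By (c), compactness and Markov's inequality,

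$$\int_G\mathrm{vol}(E_X(\eta))^t\,dX\lesssim\eta^{ts'} .$$

The function $\rho_X(\xi)$ is Lipschitz in the orthogonal projection onto $X$. Thus $E_X(\eta)\subset E_{X'}(C\eta)$ for all $X'$ within distance $\eta$ of $X$. It follows that

$$\eta^{\dim G}\,\mathrm{vol}(E_X(\eta))^t\lesssim\eta^{ts'}$$

uniformly in $X$. Choose $t$ with $s'-(\dim G)/t>s$, and sum over dyadic $\eta$. ∎

By Markov's inequality, Lemma 10 has the following consequence. For $e\in\{1,2\}$ and $0<s<\min\{1,c_N(k)/e\}$, uniformly in $\#Z\le k$,

$$\mathrm{vol}\{(a,b)\in[-R,R]\times B:|a|\rho_Z(b)^e\le\eta\}\lesssim\eta^s.\tag{4}$$

The signs enter through one inequality. Suppose that $\mu=\sum a_i\delta_{b_i}$ satisfies $\|\mu\|\lesssim\varepsilon$, and that $Z$ contains the positions of all its atoms of one sign. If $g\in\mathcal P$ vanishes on $Z$, then $\sum|a_i|g(b_i)^2=|\mu(g^2)|\lesssim\varepsilon\|g\|^2$. Hence

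$$|a_i|\rho_Z(b_i)^2\lesssim\varepsilon\quad\text{for all }i.\tag{5}$$

### The lower bound

We split the measure into clusters, as in [8] and [3, Theorem 10]. Call the indices $i\le H-m$ positive. Call all other indices negative, including the true indices $i>H$.

By compactness, it suffices to bound the volume near a point $w^0\in\hat W$ with $\|\mu_{w^0}\|=0$. Then $\mu_{w^0}=0$ by Lemma 3. Group the $H+r$ indices into clusters according to their positions at $w^0$. For $w$ near $w^0$, let $\mu_{\mathcal C}$ be the part of $\mu_w$ belonging to a cluster $\mathcal C$. Lemma 3, applied to monomials times a smooth cutoff function, gives $\|\mu_{\mathcal C}\|\lesssim\|\mu_w\|$. The local volume is therefore at most the product of the volumes of the sets $\{\|\mu_{\mathcal C}\|\lesssim\varepsilon\}$, each taken in the variables of its own cluster.

The $r$ true indices lie in different clusters, and each of these clusters contains a positive index. So every cluster has at most $m+1$ negative indices and at most $H-m-r+1$ positive indices. The smaller of these two bounds is $\ell$. Call the corresponding sign the *minority* sign, choosing either in a tie, and call the other the *majority* sign. At least $H-r-\ell+1$ of the indices $i\le H$ have the majority sign.

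In each cluster, fix the minority variables and let $Z$ be the set of minority positions. By (5) and (4), each majority pair $(a_i,b_i)$ is confined to a set of volume $O(\varepsilon^s)$, for any $s<s_N(\ell)$. This proves the lower bound.

### The upper bound

Inequality (5) uses only squares. Other nonnegative polynomials could give further obstructions to cancellation. The next lemma removes them, using a dominant monomial argument of the kind used in Viro's patchworking [17].

**Lemma 11** *For $u\in(0,\infty)^N$, there is a set $Z\subset\mathbf R^N$ with $\#Z=\#S(2u)$ such that no nonzero polynomial $g=\sum_{I\in S(u)}g_I\xi^I$ that is nonnegative on $\mathbf R^N$ vanishes on all of $Z$.*

*Proof.* Choose $\tau$ with $\tau^{1/4}>\#S(u)$, and put

$$Z=\{(\tau^{J_1},\dots,\tau^{J_N}):J\in S(2u)\}.$$

Given $g$, let $I^0$ maximize $|g_I|\tau^{\|I\|^2/4}$. At any point with $|\xi_j|=\tau^{I^0_j/2}$ for all $j$,

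$$\frac{|g_I\xi^I|}{|g_{I^0}\xi^{I^0}|}\le\tau^{(\|I^0\|^2-\|I\|^2)/4+(I-I^0)\cdot I^0/2}=\tau^{-\|I-I^0\|^2/4}.$$

So $g(\xi)$ is nonzero and has the sign of $g_{I^0}\xi^{I^0}$. The signs of the $\xi_j$ are arbitrary and $g\ge0$, so $I^0=2J$ with $J\in S(2u)$. Thus $g$ is nonzero at the corresponding point of $Z$. ∎

**Lemma 12** *If $\#S(2u)\le\ell$ and $H-r+2-\ell\ge2\,\#S(u)$, then*

$$2\lambda+1\le(r-1)(N+1)+(H-r+1)|u|+\sum_{I\in S(u)}(1-u\cdot I).$$

*Proof.* Use $r-1$ positive atoms to cancel all true atoms except the first, to within $\varepsilon$. This contributes volume $\asymp\varepsilon^{(r-1)(N+1)}$. There remain $h=H-r+1$ model atoms and one true atom. Of these, $\ell$ have the minority sign and $H-r+2-\ell$ have the majority sign.

Write $S=S(u)$ and $e(\xi)=(\xi^I)_{I\in S}$. Let $\Gamma$ be the convex cone generated by $e(\mathbf R^N)$, which spans $\mathbf R^S$. For $Z$ as in Lemma 11, the vector $\sum_{z\in Z}e(z)$ is interior to $\Gamma$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on $Z$.

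Put $\#Z$ minority atoms at the points of $Z$, with mass $1$. Give the other minority atoms arbitrary positions and small positive masses. Give small positive masses to all but $\#S$ of the majority atoms, at positions whose vectors $e$ span $\mathbf R^S$. The minority moment vector minus the moment vector of these majority atoms is still interior to $\Gamma$. By Carathéodory's theorem, it is a positive combination of at most $\#S$ vectors $e(\xi)$. Splitting terms if necessary, we realize it with the remaining $\#S$ majority atoms.

After attaching the signs, we have a relation

$$\sum_{i=0}^h\bar a_i\,e(\bar b_i)=0$$

in which all $\bar a_i$ are nonzero, exactly $m+1$ of them are negative, and the $e(\bar b_i)$ span $\mathbf R^S$.

Let the index $0$ denote a negative atom of largest mass. Rescale so that $\bar a_0=a^*_{H+1}$. Then all $|\bar a_i|\le m+1<R$. The span of the monomials with exponents in $S$ is invariant under translation, so we may assume $\bar b_0=0$. By the relation, $e(\bar b_1),\dots,e(\bar b_h)$ still span $\mathbf R^S$. Choose a basis among them.

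For $b_i'$ near $\bar b_i$, put

$$y=a^*_{H+1}e(0)+\sum_{i=1}^ha_i\,e(b_i').$$

Near $(\bar a,\bar b)$, we can replace the weights of the basis atoms by $y$ as coordinates. In a small neighborhood the weights have the required signs, and the conditions $|y_I|\le\varepsilon^{1-u\cdot I}$ $(I\in S)$ define a set of volume $\gtrsim\varepsilon^{\sum_{I\in S}(1-u\cdot I)}$.

Now set $b_{ij}=b^*_{H+1,j}+\varepsilon^{u_j}b'_{ij}$. This substitution has Jacobian $\varepsilon^{h|u|}$. For $I\in S$, the $I$th moment of these $h+1$ atoms about $b^*_{H+1}$ is $\varepsilon^{u\cdot I}y_I=O(\varepsilon)$. For $I\notin S$, it is $O(\varepsilon^{u\cdot I})=O(\varepsilon)$. Hence $\|\mu_w\|\lesssim\varepsilon$, and multiplying the three volume factors proves the lemma. ∎

If $c_N(\ell)\ge2$, the upper bound in Theorem 6 follows from (3). Otherwise, apply Lemma 12 with $2u$ attaining $c_N(\ell)$, so that $|u|=s_N(\ell)$. For fixed $N,r,\ell$, its second hypothesis fails for only finitely many $H$, and (3) covers those. ∎

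## B. Proof of Theorem 8

The following is the standard maximal volume argument (see [18]).

**Lemma 13** *Suppose $y_1,\dots,y_h$ lie within distance $\eta$ of a linear subspace of dimension at most $k$. Then there is a set $T$ of $\min\{k,h\}$ indices such that every $y_i$ lies within $(k+1)\eta$ of $\mathrm{span}\{y_j:j\in T\}$.*

*Proof.* Let $y_i'$ be the projections onto the subspace. Among them, choose a basis $(y_j')_{j\in T}$ of their span with maximal volume. By Cramer's rule, $y_i'=\sum_{j\in T}\beta_jy_j'$ with $|\beta_j|\le1$. So $\|y_i-\sum\beta_jy_j\|\le(k+1)\eta$. Enlarge $T$ if necessary. ∎

### Parts (2) and (3)

Part (2) follows from Theorem 6, since $c_N(m+1)<2$ for $m\ge m_N$.

For the upper bound in (3), take all $u_j=1/(\lfloor N/2\rfloor+1)$. For the lower bound, let $|u|<2$ and $|I|\le N/2$. The average of $u\cdot I'$ over the $N$ cyclic shifts $I'$ of $I$ is $|u||I|/N<1$. So $S(u)$ meets every cyclic orbit in $\{|I|\le N/2\}$, and each orbit has at most $N$ elements.

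For the small dimensions, assume $u_1\le\dots\le u_N$ and $|u|<2$, and let $e_j$ be the unit vectors.

- For $N=2$, $S(u)$ contains $0$ and $e_1$. The vector $(\frac12,1)$ has $\#S(u)=2$.
- For $N=3$, $S(u)$ contains $0,e_1,e_2,e_3$ if $u_3<1$, and $0,e_1,e_2,e_1+e_2$ otherwise. The vector $(\frac12,\frac12,\frac12)$ has $\#S(u)=4$.
- For $N=4$, we have $u_1+u_3<1$, so $S(u)$ contains $0$, $e_j$ and $e_1+e_j$ for $j\le3$. If $u_1+u_4<1$, it also contains $e_4$ and $e_1+e_4$. Otherwise $u_2+u_3<1$, and it contains $2e_2$ and $e_2+e_3$. The vector $(\frac13,\frac12,\frac12,\frac12)$ has $\#S(u)=9$.

### Part (1)

Here $\ell\le m_N$, so $c_N(\ell)\ge2$. Fix $0<s<1$, and consider a cluster from Appendix A with $h$ model atoms. We show that its volume is $O(\varepsilon^{sh})$ if it has no true atom, and $O(\varepsilon^{s(h+N)})$ if it has one. Multiplying over the clusters and letting $s\to1$ gives $2\lambda+1\ge H+rN$, which matches (3).

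*Reduction to at most $\ell$ atoms.* By (5), the vectors $|a_i|^{1/2}v(b_i)$ of the model atoms lie within $O(\varepsilon^{1/2})$ of a subspace of dimension at most $\ell$. By Lemma 13, there is a set $T$ of $k=\min\{\ell,h\}$ model indices such that

$$|a_i|\,\rho_{\{b_j:j\in T\}}(b_i)^2\lesssim\varepsilon\qquad(i\notin T).\tag{6}$$

There are finitely many choices of $T$, so we fix one and label it $\{1,\dots,k\}$. For fixed $b_1,\dots,b_k$, (4) shows that (6) confines $(a_i,b_i)_{i>k}$ to a set of volume $O(\varepsilon^{s(h-k)})$. This set depends neither on $a_1,\dots,a_k$ nor on a true atom.

*A cluster without a true atom.* Fix all variables except $a_1,\dots,a_k$. The vector $\sum_{i\le k}a_iv(b_i)$ must lie in a ball of radius $O(\varepsilon)$. So these weights occupy volume

$$\lesssim\min\{1,\varepsilon^k/\Delta\}\le\varepsilon^{sk}\Delta^{-s},\qquad \Delta=\prod_{i=1}^k\rho_{\{b_1,\dots,b_{i-1}\}}(b_i).$$

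Integrate first over $(a_i,b_i)_{i>k}$, and then over $b_k,\dots,b_1$ using Lemma 10. The total is $O(\varepsilon^{sh})$.

*A cluster with a true atom.* We first make the true atom $a^*\delta_{b^*}$ variable, in the spirit of the method of adding variables [10]. For $t\in[1,2]$ and $y\in[0,1]^N$, multiply the measure by $t/|a^*|$ and translate it by $y-b^*$. Norms and volumes change by bounded factors, and signs are preserved. It therefore suffices to bound the volume of

$$\Big\{(t,y,a,b):\Big\|\sum_{i=1}^ha_i\delta_{b_i}-t\delta_y\Big\|\lesssim\varepsilon\Big\},$$

where $(a,b)$ ranges over a larger bounded set with the same signs. Apply the reduction (6) to this set. After a further finite subdivision, assume that $b_1$ is nearest to $y$ among $b_1,\dots,b_k$. Then $\|b_i-y\|\ge\|b_i-b_1\|/2$ for $i\le k$.

Put $\bar v(\xi)=(\xi^I)_{|I|\le2D}$. Fix all variables except the $N+k$ variables $(t,y,a_2,\dots,a_k)$, and let $E$ be the resulting slice. The polynomial map

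$$\Psi(t,y,a_2,\dots,a_k)=\sum_{i=2}^ka_i\bar v(b_i)-t\bar v(y)$$

sends $E$ into a ball of radius $O(\varepsilon)$. Let $J_\Psi$ be the $(N+k)$-dimensional volume spanned by its partial derivatives. By the Cauchy–Binet formula, $J_\Psi$ is at most the sum of the absolute Jacobians of the coordinate projections of $\Psi$ to $\mathbf R^{N+k}$. By Bézout's theorem, each projection has a bounded number of nondegenerate preimages of any point. The area formula then gives

$$\int_EJ_\Psi\lesssim\varepsilon^{N+k}.$$

We next bound $J_\Psi$ from below. The vectors $\bar v(y),t\partial_1\bar v(y),\dots,t\partial_N\bar v(y)$ span a volume of at least $t^N\ge1$, as the rows $1,\xi_1,\dots,\xi_N$ show. If $g\in\mathcal P$ vanishes at $b_2,\dots,b_{i-1}$, the polynomial $\|\xi-y\|^2g(\xi)$ has degree at most $2D$. Its coefficient vector is orthogonal to those $N+1$ vectors and to $\bar v(b_2),\dots,\bar v(b_{i-1})$. So the distance from $\bar v(b_i)$ to the span of all these vectors is $\gtrsim\|b_i-y\|^2\rho_{\{b_2,\dots,b_{i-1}\}}(b_i)$. On $E$ we therefore have

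$$J_\Psi\gtrsim\Delta':=\prod_{i=2}^k\|b_i-b_1\|^2\rho_{\{b_2,\dots,b_{i-1}\}}(b_i).$$

Since $\Delta'$ is constant on $E$, we get

$$\mathrm{vol}\,E\lesssim\min\{1,\varepsilon^{N+k}/\Delta'\}\le\varepsilon^{s(N+k)}\Delta'^{-s}.$$

It remains to show that $\Delta'^{-s}$ is integrable. For $N=2$, we have $k\le\ell\le m_2=1$, so $\Delta'=1$. For $N\ge3$, integrate over $b_k,\dots,b_2$ in turn. With $Z=\{b_2,\dots,b_{i-1}\}$, Hölder's inequality gives

$$\int\frac{db_i}{\|b_i-b_1\|^{2s}\rho_Z(b_i)^s}\le\Big(\int\|b_i-b_1\|^{-sN}db_i\Big)^{2/N}\Big(\int\rho_Z(b_i)^{-sN/(N-2)}db_i\Big)^{1-2/N}.$$

The first factor is bounded because $s<1$. The second is bounded by Lemma 10, provided $N/(N-2)\le c_N(i-2)$. For $N\ge4$, this follows from $N/(N-2)\le2\le c_N(\ell)$. For $N=3$, it follows from $i\le m_3=3$ and $c_3(1)=3$.

The cluster volume is thus $O(\varepsilon^{s(N+k)}\varepsilon^{s(h-k)})=O(\varepsilon^{s(h+N)})$. ∎

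## C. Proof of Theorem 9

We need a lower bound that also counts the linear conditions on the weights. Write $x_+=\max\{x,0\}$.

**Lemma 14** *Put $\gamma=(H-r-\ell+1)s_N(\ell+r-1)$ and $\gamma_k=(H-k)\min\{1,c_N(k)\}$. Then*

$$2\lambda+1\ge\min_{x\ge\gamma}\Big\{x+\sum_{k=0}^{H-1}\Big(1-\frac x{\gamma_k}\Big)_+\Big\}.$$

*Proof.* Fix $0<\kappa<1$, and let $E=\{w\in\hat W:\|\mu_w\|\le\varepsilon\}$. The whole measure $\mu_w$ has $\ell+r-1$ indices of the minority sign. Let $Z$ be the set of their positions, and let $E'\subset\hat W$ be the set defined by (5). By (4), $\mathrm{vol}\,E'\lesssim\varepsilon^{\kappa\gamma}$.

Let $U$ be the matrix with columns $a_iv(b_i)$, $1\le i\le H$, and singular values $\sigma_1\ge\dots\ge\sigma_H$. If $t\in[1,2]^H$ and $(t_ia_i,b_i)_i\in E$, then $(a_i,b_i)_i\in E'$, and $Ut$ lies in a fixed ball of radius $\varepsilon$. Averaging over $t$ gives

$$\mathrm{vol}\,E\lesssim\int_{E'}\prod_{k=1}^H\min\{1,\varepsilon/\sigma_k\}\,dw.\tag{7}$$

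If $\sigma_{k+1}\le\eta$, the columns of $U$ lie within $\eta$ of a $k$-dimensional subspace. Lemma 13 and (4) with $e=1$ therefore give

$$\mathrm{vol}\{\sigma_{k+1}\le\eta\}\lesssim\eta^{\kappa\gamma_k}.$$

Divide $E'$ into $O((\log1/\varepsilon)^H)$ classes. On each class, $\max\{\varepsilon,\min\{1,\sigma_{k+1}\}\}$ lies in $[\varepsilon^{x_k}/2,\varepsilon^{x_k}]$ for fixed $x_0,\dots,x_{H-1}\in[0,1]$. Put $x=\max\{\gamma,\max_k\gamma_kx_k\}$. The class has volume $\lesssim\varepsilon^{\kappa x}$, and on it the integrand of (7) is $\lesssim\varepsilon^{\sum(1-x_k)}$. Since $1-x_k\ge(1-x/\gamma_k)_+$, the lemma follows on letting $\kappa\to1$. ∎

Put

$$F(s)=Hs+\frac{N^N}{(N+1)!\,s^N},\qquad s_0=N((N+1)!\,H)^{-1/(N+1)},\qquad s_*=\max\{s_0,s_N(\ell)\}.$$

The function $F$ is convex with its minimum at $s_0$, so we must prove $2\lambda\sim F(s_*)$. By passing to subsequences, we may assume either that $\ell$ is constant, or that $\ell\to\infty$ and $\ell/H$ converges. The first case follows from Theorem 6. In the second, $s_*\to0$, $F(s_*)\to\infty$, and $F(s_*)\le(1+1/N)Hs_*=o(H)$.

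*The upper bound.* Let $d=\lfloor N/(2s_*)\rfloor-N$, and take all $u_j=1/(2d)$. For large $H$ we have $s_*\ge c_N(\ell)/2$, so (2) gives

$$\#S(2u)=\binom{N+d-1}N\le\frac{(N/(2s_*))^N}{N!}\le\ell .$$

Also $\#S(u)=O(s_0^{-N})=o(H)$, whereas $H-r+2-\ell\ge(H-r)/2$. Lemma 12 applies and gives

$$2\lambda\le\frac{HN}{2d}+\frac1{2d}\binom{N+2d}{N+1}+O(1)=(1+o(1))F(s_*).$$

*The lower bound.* Fix $0<\delta<1$, and write $x=Hs$ in Lemma 14. For $N^N\le k\le\delta H$, inequality (2) gives

$$\frac x{\gamma_k}\le\Big(\frac k{k_1}\Big)^{1/N},\qquad k_1=\frac1{N!}\Big(\frac{(1-\delta)N}s\Big)^N .$$

Put $k_2=\min\{k_1,\delta H\}$. The sum in Lemma 14 is then at least

$$\int_0^{k_2}\big(1-(k/k_2)^{1/N}\big)\,dk-N^N=\frac{k_2}{N+1}-N^N .$$

Consequently,

$$2\lambda+1\ge\min\Big\{(1-\delta)^N\min_{s\ge\gamma/H}F(s),\ \frac{\delta H}{N+1}\Big\}-N^N .$$

The second entry exceeds $F(s_*)$ for large $H$.

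If $\ell/H\to0$, then $\gamma/H\sim s_N(\ell)$. Since $F(\kappa s)\ge\kappa F(s)$ for $0<\kappa\le1$, the inner minimum is at least $(1-o(1))F(s_*)$.

If $\ell/H$ has a positive limit, then $s_N(\ell)=O(H^{-1/N})=o(s_0)$. So $s_*=s_0$ for large $H$, and the inner minimum is at least $F(s_*)$.

Letting $\delta\to0$ completes the proof. ∎
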